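# A SHORT PROOF OF FINITE TERMINATION OF THE SUCCESSIVE UNDERESTIMATION METHOD FOR JOINTLY REPLENISHED ITEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** Tanaka, Thach and Suzuki showed that their Successive Underestimation Method, applied to the joint replenishment cost on an interval $[t_L,t_U]$ with $t_L>0$, finds an $\varepsilon$-optimal cycle time in finitely many iterations for every $\varepsilon>0$. This paper proves their theorem without Lipschitz constants or limits. One inequality, which comes from concavity and is applied twice, shows that a short subinterval can contain at most two unsuccessful trial points. The proof also bounds the number of iterations by $O(\varepsilon^{-1/2})$ for fixed data. The same inequality shows that, in exact arithmetic, the method terminates even for $\varepsilon=0$.

## 1. Introduction

This paper is concerned with the convergence of a global minimization method for the joint replenishment problem. Several items share a common set-up, and each is replenished at an integer multiple of a basic cycle time $t$. When the multiples are chosen optimally for each $t$, the average cost becomes a nonconvex function $F(t)$. Goyal [5] minimized it by enumeration, and Wildeman, Frenk and Dekker [13] by Lipschitz optimization. Tanaka, Thach and Suzuki [12] proposed to interpolate $F$ by arcs of the form $\alpha/t+\beta t$ and to evaluate $F$ next where the interpolant $F_j$ is least. The main theorem proved in [12], Theorem 3.1, states that this procedure stops with an $\varepsilon$-optimal solution for every $\varepsilon>0$. Their second algorithm, the Relief Indicator Method, is not treated here.

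The proof in [12] follows the pattern known for the method of Piyavskii [8] and Shubert [11]. It needs a Lipschitz constant for $F$, a Lipschitz constant valid for all the $F_j$ at once, and a convergent subsequence of trial points. The subsequence can be replaced by a packing argument; see Bouttier et al. [1] for a short version, and Hansen, Jaumard and Lu [6] for sharp iteration counts for Piyavskii's method. This is the simplest earlier route known to us. It still needs both Lipschitz estimates, and it gives a bound of order $1/\varepsilon$. The estimate for the $F_j$ is automatic in Piyavskii's method, but here it requires an argument, since the coefficients of the arcs are difference quotients over shrinking intervals.

Our purpose is to give a proof that needs neither estimate. The arc through two neighboring trial points lies below $F$ between them, which is the property used in [12]. It also lies *above* $F$ at all the other trial points. This second property lets us compare any three unsuccessful iterations in one line, and that line proves the theorem.

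The ingredients are familiar. The factor $(s/t+t/s)/2$ is the classical sensitivity factor of the economic order quantity, used for example by Roundy [10]. Writing an arc in terms of its minimum is the counterpart of the vertex form of the parabolic underestimators in Brent [2] and Gokcesu and Gokcesu [4]. That an observed value keeps later trial points at a distance is also the idea of [1]. Bounds of order $\varepsilon^{-1/2}$ for chord approximation, under other rules for choosing the points, are due to Burkard, Hamacher and Rote [3] and Rote [9]. Kuno and Konno [7] developed a related underestimation method for multiplicative programs; we have not compared their convergence proof with ours. No result of these papers, or of [12], is assumed below.

Section 2 formulates the problem. Section 3 describes the method and contains the whole proof of the theorem. Section 4, which is not needed for that proof, treats other stopping criteria. Section 5 concludes.

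## 2. Problem formulation and its reduction to a concave function

We use the model of [5] and [12], with the following positive data and variables.

**Notations:**

- $S$: cost of the common set-up,
- $S_i,\ h_i,\ D_i$: set-up cost, holding cost rate and demand rate of item $i=1,\dots,n$,
- $t$: basic cycle time,
- $k=(k_1,\dots,k_n)$: vector of integer multiples.

The average cost is

$$C(t,k)=A(k)/t+B(k)t,\qquad A(k)=S+\sum_{i=1}^n S_i/k_i,\qquad B(k)=\sum_{i=1}^n h_iD_ik_i/2 .$$

Given $0<t_L<t_U$ and a nonempty finite set $K$ of positive integer vectors, the problem is

$$(P)\qquad \text{minimize } F(t):=\min_{k\in K}C(t,k)\quad\text{s.t. } t\in I:=[t_L,t_U].$$

In [12], $I$ and $K$ are particular bounds computed from the data; we allow any choice. Admitting all positive integer vectors gives nothing more general, since $C(t,k)\ge B(k)t_L$ and so only finitely many $k$ can be optimal on $I$. We write

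$$F^*=\inf_{t\in I}F(t)>0,\qquad L=\log(t_U/t_L),\qquad \rho(s,t)=\frac12\Bigl(\frac st+\frac ts\Bigr)=\cosh\log\frac st .$$

Multiplication by $t$ gives

$$tF(t)=\min_{k\in K}\{A(k)+B(k)t^2\}.\tag{2.1}$$

Thus $tF(t)$, being a minimum of affine functions of $t^2$, is a concave function of $t^2$.

## 3. Successive Underestimation Method

For $a<b$ in $I$, let $f_{a,b}(t)=\alpha/t+\beta t$ be the function of this form that agrees with $F$ at $a$ and $b$. It exists and is unique, because $tf_{a,b}(t)=\alpha+\beta t^2$ is the line in the variable $t^2$ through two points of the graph of (2.1). Such a line lies on or below a concave function between the two points, and on or above it elsewhere. Hence

$$f_{a,b}\le F\ \text{ on }[a,b],\qquad f_{a,b}\ge F\ \text{ on } I\setminus(a,b).\tag{3.1}$$

The algorithm of [12] is as follows.

**Algorithm 3.1**

*Initialization:* Fix a tolerance $\varepsilon$ and put $T_1=\{t_L,t_U\}$.

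*Iteration $j=1,2,\dots$:* Let $F_j=f_{a,b}$ on $[a,b]$ for each pair $a<b$ of consecutive points of $T_j$. Choose any minimizer $t_j$ of $F_j$ on $I$, and put $m_j=F_j(t_j)$. If

$$F(t_j)\le m_j+\varepsilon,\tag{3.2}$$

stop and return $t_j$. Otherwise call the iteration *unsuccessful* and put $T_{j+1}=T_j\cup\{t_j\}$. □

**Definition 3.1** A point $t\in I$ is *$\varepsilon$-optimal* if $F(t)\le F^*+\varepsilon$.

**Proposition 3.1** At every iteration $m_j\le F^*$. If $F(t_j)>m_j$, then

$$F(s)\le m_j\,\rho(s,t_j)\qquad\text{for all } s\in T_j.\tag{3.3}$$

*Proof:* The first half of (3.1) gives $F_j\le F$ on $I$, so $m_j\le F^*$.

Let $F(t_j)>m_j$. Since $F_j=F$ on $T_j$, the point $t_j$ lies strictly between two consecutive points $a,b$ of $T_j$. Therefore $f_{a,b}'(t_j)=0$, which means $\alpha/t_j=\beta t_j=m_j/2$. Hence $f_{a,b}(s)=m_j\rho(s,t_j)$ for all $s>0$. No point of $T_j$ lies in $(a,b)$, so the second half of (3.1) gives (3.3). □

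**Theorem 3.1** Let $\varepsilon>0$, and let $M$ be a positive integer with $F^*\sinh^2(L/M)\le\varepsilon$. Then Algorithm 3.1 stops within $2M+1$ iterations and returns an $\varepsilon$-optimal solution of $(P)$.

*Proof:* If the algorithm stops at iteration $j$, then $F(t_j)\le m_j+\varepsilon\le F^*+\varepsilon$.

Suppose that the first $2M+1$ iterations are unsuccessful. Divide $I$ into $M$ subintervals of logarithmic length $L/M$. One of them contains three trial points $t_p,t_j,t_q$ with $p<j<q$. Using (3.3) at iteration $q$, then $m_q\le F^*\le F(t_p)$, and then (3.3) at iteration $j$, we obtain

$$F(t_j)\ \le\ m_q\,\rho(t_j,t_q)\ \le\ F(t_p)\,\rho(t_j,t_q)\ \le\ m_j\,\rho(t_p,t_j)\,\rho(t_j,t_q).\tag{3.4}$$

Both factors $\rho$ lie between $1$ and $\cosh(L/M)$, and $m_j\le F^*$. Hence

$$F(t_j)-m_j\le F^*\bigl(\cosh^2(L/M)-1\bigr)=F^*\sinh^2(L/M)\le\varepsilon .$$

So the algorithm stopped at iteration $j$, a contradiction. □

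One may always take $M=\lceil L/\operatorname{arsinh}\sqrt{\varepsilon/F^*}\,\rceil$. Thus Theorem 3.1 contains Theorem 3.1 of [12], with a bound on the number of iterations that is asymptotic to $2L\sqrt{F^*/\varepsilon}$ as $\varepsilon\to0$.

## 4. Other stopping criteria

The experiments in [12] use a relative tolerance. In that case the bound depends only on the tolerance and the ratio $t_U/t_L$.

**Corollary 4.1** Let $0<\delta<1$, and replace (3.2) by $(1-\delta)F(t_j)\le m_j$. Then the algorithm stops within $2\lceil L/\operatorname{artanh}\sqrt\delta\,\rceil+1$ iterations, at a point satisfying $(1-\delta)F(t_j)\le F^*$.

*Proof:* The last assertion follows from $m_j\le F^*$. An unsuccessful iteration still has $F(t_j)>m_j$, so (3.3) applies to it. Put $M=\lceil L/\operatorname{artanh}\sqrt\delta\,\rceil$. If $2M+1$ iterations were unsuccessful, we could choose $p<j<q$ as before, and (3.4) would give

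$$m_j\ge F(t_j)/\cosh^2(L/M)=\bigl(1-\tanh^2(L/M)\bigr)F(t_j)\ge(1-\delta)F(t_j),$$

a contradiction. □

So far we have used only the positivity of $F$ and the concavity of (2.1). Since $K$ is finite, the tolerance can in fact be dropped.

**Theorem 4.1** With $\varepsilon=0$ and exact arithmetic, Algorithm 3.1 stops after finitely many iterations at a global minimizer of $(P)$.

*Proof:* If it stops at iteration $j$, then $F(t_j)\le m_j\le F^*$. Suppose that it never stops. The trial points are then distinct, and some $k\in K$ satisfies $F(t_j)=C(t_j,k)$ for infinitely many $j$. Let $\tau$ minimize $C(\cdot,k)$ on $I$. Expanding the right-hand side verifies the identity

$$C(t,k)=C(\tau,k)\,\rho(t,\tau)+\frac{\partial C}{\partial t}(\tau,k)\,\frac{t^2-\tau^2}{2t}.$$

For $t\in I$ the last term is nonnegative by the choice of $\tau$. Hence $C(t,k)\ge F^*\rho(t,\tau)$ on $I$.

Put $x_j=\log(t_j/\tau)$. There is an infinite set $J$ of indices $j$ for which $F(t_j)=C(t_j,k)$ and the $x_j$ are nonzero and of one sign. For $p<j$ in $J$, Proposition 3.1 gives

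$$F^*\cosh x_p\ \le\ F(t_p)\ \le\ F^*\cosh(x_j-x_p).$$

Thus $|x_j-x_p|\ge|x_p|$. As $x_p$ and $x_j$ have the same sign, this forces $|x_j|\ge2|x_p|$. So $|x_j|$ is unbounded along $J$, which contradicts $|x_j|\le L$. □

## 5. Conclusions

Finite termination of the Successive Underestimation Method has been derived from the position of a chord relative to a concave function. The chord gives inequality (3.3), and two applications of (3.3) exclude three nearby unsuccessful trial points. The argument holds for every choice among tied minimizers. It bounds the number of iterations by $O(\varepsilon^{-1/2})$ for fixed data, and (3.3) also yields exact termination at tolerance zero.
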